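# ON LARGE DEVIATIONS IN BLACKWELL'S MINIMAX THEOREM AND AN INFORMATION BOUND FOR COMPOUND DECISIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blackwell (1956a, b) constructed strategies that drive an average loss toward a set or toward the Bayes risk. Fabian and Hannan (1997) bounded their speed, also when past losses and actions are only estimated. For finite games with a bounded vector loss and arbitrary signals, we determine the minimax exponential growth rate of $E\exp(nF(\bar X_n))$ for every continuous convex function $F$ of the average loss. The formula involves one play only. It decides which convex exponents of almost uniform convergence to a convex set can be guaranteed. For the compound problem, assume linearly independent signal distributions and a condition met by almost every loss matrix. We find the infimum of those $\sigma$ for which one strategy keeps the excess over the Bayes risk below $\varepsilon$ from time $N$ on, except with probability $C\exp(-N\varepsilon^2/2\sigma^2)$, for all $N$ and all small $\varepsilon$. This constant is an explicit information bound of Cramér–Rao type.

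*Key words and phrases:* Almost uniform convergence, approachability, Bahadur efficiency, Bayes risk, Hellinger transform, partial monitoring, sequence-compound problem.

## 1. Introduction

Blackwell (1956a) showed when a player can force the average of vector losses toward a set. In Blackwell (1956b) this became a compound method: the excess $\eta_n$ of the average loss over the Bayes risk against the empirical distribution of nature's actions tends to 0. Hannan (1957) reached this goal by another route. In the statistical problems that go back to Robbins (1951), the actions and losses are hidden and must be estimated; see Samuel (1964), Van Ryzin (1966) and Jílovec (1970).

Fabian and Hannan (1997) proved rates of almost uniform convergence for both Blackwell methods. They admitted unbiased estimates, and they found that tuning the inner product improves the bounds. Their example compares upper bounds under four kinds of information. Three questions remain. How fast can the convergence be? Which estimates and which geometry are best? What does estimation cost?

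Later work on games with signals has mostly concerned feasibility and the power of $n$. Rustichini (1999) and Perchet (2011) settled what can be approached. Kwon and Perchet (2017) found the optimal worst-case powers for polytopes, and Lattimore (2022) characterized the minimax regret up to subpolynomial factors.

Closest to our method is exploration by optimization (Lattimore and Szepesvári (2020), Lattimore and György (2021)), in which the randomized action and the estimate are optimized together. Foster, Rakhlin, Sekhari and Sridharan (2022) gave it an exponential-moment form and compared that with a Hellinger information ratio, within a factor 8 in the parameter. They also obtained lower bounds from stationary opponents when rewards are observed. We use these ideas, with a one-play problem for which the upper and lower bounds coincide.

This paper answers the three questions on the exponential scale, for finite games with bounded losses. Theorem 2.10 states that, for arbitrary signals and every continuous convex $F$,

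$$\lim_n \frac1n\log\inf_g\sup_f \mathbf E_{f,g}\,e^{nF(\bar X_n)}=V(F).$$

Here $g$ and $f$ are the strategies of the statistician and of nature, and $V(F)$ is the entropy expression (1). It follows that a convex exponent attainable against each i.i.d. behavior of nature is attainable uniformly against all adaptive strategies (Corollary 2.11).

For the compound problem, under Assumption 3.2, Theorem 3.8 identifies the infimum $\sigma_*$ of those $\sigma$ for which some strategy satisfies

$$\sup_f\mathbf P_{f,g}\{\eta_n\ge\varepsilon\text{ for some }n\ge N\}\le Ce^{-N\varepsilon^2/2\sigma^2}\quad\text{for all $N$ and all small }\varepsilon .$$

This is efficiency in the sense of Bahadur (1960). To our knowledge, neither $V(F)$ nor $\sigma_*$ has been determined before.

Section 2 treats vector losses and Section 3 the compound problem. Section 4 computes $\sigma_*$ for a noisy binary sequence and for the four cases of the Fabian–Hannan example.

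**Notation.** We write $a\vee b$ for the maximum, $a_+=a\vee0$, and $x\cdot y$ and $|x|$ for the Euclidean inner product and norm. The unit vectors of $R^I$ are $e_i$. Relative entropy is $D(\cdot\|\cdot)$.

## 2. The Exponential Speed of Convergence to a Set

**Definition 2.1.** Let $\mathrm X$ be a compact convex subset of $R^k$ and $\Gamma$ a measurable space. A *game* is an $I$ by $J$ matrix of probability measures $\mu_{ij}$ on $\mathrm X\times\Gamma$. If nature $\mathfrak N$ plays $i$ and the statistician $\mathfrak S$ plays $j$, the loss $X$ and the signal $\gamma$ have joint distribution $\mu_{ij}$.

The sets of randomized actions of $\mathfrak N$ and $\mathfrak S$ are $P$ and $Q$, and $P^+$ is the set of strictly positive members of $P$. Put $\mu_{pj}=\sum_ip_i\mu_{ij}$, and let $\bar\mu_j$ be the $\Gamma$-marginal of $\sum_i\mu_{ij}$. Expectation in one play, with $i$ and $j$ drawn independently from $p$ and $q$, is $E_{pq}$. Either subscript may be a pure action.

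In a sequence of plays, $\mathbf F_n$ is generated by $(i_t,j_t,X_t,\gamma_t)$, $t\le n$. An $\mathfrak N$-strategy $f$ is a sequence of $\mathbf F_n$ measurable functions $f_n$ into $P$. An $\mathfrak S$-strategy $g$ is a sequence of measurable functions $g_n$ of $(j_t,\gamma_t)_{t\le n}$ into $Q$. Given $\mathbf F_n$, play $n+1$ is distributed as one play under $(f_n,g_n)$. This defines $\mathbf P_{f,g}$ and $\mathbf E_{f,g}$. The stationary strategy $f_n\equiv p$ is denoted by $p$, and $\bar X_n$ is the average of the first $n$ losses.

**Definition 2.2.** For a continuous convex function $F$ on $\mathrm X$, set

$$V(F)=\sup_\xi\ \inf_{q\in Q}\ \sup_{p\in P^+,\,\nu}\Big\{F\Big(\sum_jq_j\int x\,d\nu_j\Big)-\sum_jq_jD(\nu_j\|\mu_{pj})\Big\}.\tag{1}$$

Here $\xi=(\xi_1,\dots,\xi_J)$, where $\xi_j$ is a bounded probability density with respect to $\bar\mu_j$. Each $\nu_j$ is a probability on $\mathrm X\times\Gamma$ with $D(\nu_j\|\mu_{pj})<\infty$ whose $\Gamma$-marginal has density $\xi_j$.

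**Remark 2.3.** In (1), $\mathfrak S$ is told in advance the empirical signal distribution $\xi_j$ that each action would produce, and chooses $q$. Then $\mathfrak N$ chooses a stationary strategy and an empirical distribution $\nu$ consistent with these signals, and pays its entropy cost. If deviations are forbidden, so that $\nu_j=\mu_{pj}$, what is left has the form of the approachability condition in Perchet (2011).

**Definition 2.4.** A *system* $\mathbf s$ is a finite family $(\pi_y,A_y,p^y)$, $y\in Y$, where $\pi$ is a probability on $Y$, the $A_y$ are affine functions and $p^y\in P^+$. Let $w_{yj}$ be the density with respect to $\bar\mu_j$ of the measure

$$C\mapsto E_{p^yj}(e^{A_y(X)};\gamma\in C).$$

We take a version that is bounded and bounded away from 0. Set

$$H_j(\mathbf s)=\int\prod_yw_{yj}^{\pi_y}\,d\bar\mu_j,\qquad H(\mathbf s)=\min_jH_j(\mathbf s).$$

Thus $H_j$ is a Hellinger transform (see Le Cam (1986)) of signal distributions tilted by the loss.

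**Lemma 2.5.** *$V(F)$ is the supremum of $\log H(\mathbf s)$ over the systems with all $A_y\le F$ on $\mathrm X$.*

**Proof.** Fix $\xi$ and a pair $y=(A,p)$. Define a probability $\nu_j^*$ by $d\nu_j^*=(\xi_j/w_{yj})e^Ad\mu_{pj}$. Its $\Gamma$-marginal has density $\xi_j$. Every $\nu_j$ allowed in (1) satisfies

$$\int A\,d\nu_j-D(\nu_j\|\mu_{pj})=c_j(y)-D(\nu_j\|\nu_j^*),\qquad c_j(y)=\int\xi_j\log(w_{yj}/\xi_j)\,d\bar\mu_j .$$

Since $F$ is the supremum of its affine minorants, the inner supremum in (1) equals $\sup_y\sum_jq_jc_j(y)$, taken over the pairs with $A\le F$.

Compactness of $Q$ and the minimax theorem for finite games show that the infimum of this over $q$ is $\sup_\pi\min_j\sum_y\pi_yc_j(y)$, with $\pi$ finitely supported. By Jensen's inequality, $\sum_y\pi_yc_j(y)\le\log H_j(\mathbf s)$. Equality holds for all $j$ when $\xi_j=\prod_yw_{yj}^{\pi_y}/H_j(\mathbf s)$. Take the supremum over $\xi$. ∎

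**Lemma 2.6.** *For every system $\mathbf s$, every $\mathfrak S$-strategy $g$ and every $n$,*

$$\prod_y\Big(\mathbf E_{p^y,g}\,e^{nA_y(\bar X_n)}\Big)^{\pi_y}\ge H(\mathbf s)^n .$$

**Proof.** Consider the measure $M=\prod_{t\le n}g_{t-1}(j_t)\bar\mu_{j_t}(d\gamma_t)$ on the observations of $\mathfrak S$. Because $g$ uses only these observations, the $y$th expectation is $\int\prod_tw_{yj_t}(\gamma_t)\,dM$. By Hölder's inequality, the left side is at least

$$\int\prod_t\prod_yw_{yj_t}(\gamma_t)^{\pi_y}\,dM.$$

Integrate over the plays from last to first. Play $t$ gives the factor $\sum_jg_{t-1}(j)H_j(\mathbf s)\ge H(\mathbf s)$. ∎

**Definition 2.7.** Let $Y$ be finite. A *design* is a pair $(q,G)$, where $q\in Q$ and $G=(G_y)_{y\in Y}$ consists of bounded measurable functions of $(j,\gamma)$. The *mixture* $(q'',G'')$ of $(q,G)$ and $(q',G')$ with weight $t$ has $q''=(1-t)q+tq'$ and

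$$G''(j,\cdot)=\big[(1-t)q_jG(j,\cdot)+tq_j'G'(j,\cdot)\big]/q''_j ,$$

with $G''=G$ where $q''_j=0$. A function of designs is *convex* if its value at a mixture is at most the corresponding average of its values.

By Jensen's inequality, $E_{iq}\psi(Z-G_y)$ is convex whenever $\psi$ is convex and $Z$ is a bounded function of $(i,X)$. Mixing preserves constraints of the forms $\omega\cdot G=0$ and $|G_y|\le K$.

**Lemma 2.8.** *Let $\Phi_1,\dots,\Phi_m$ be convex and bounded below on a class of designs closed under mixing. If $\inf\rho\cdot\Phi\le c$ for every strictly positive probability vector $\rho$, then $\inf\max_l\Phi_l\le c$.*

**Proof.** The vectors that dominate some value of $\Phi$ form a convex set. If the assertion fails, this set misses $(-\infty,c']^m$ for some $c'>c$. Separation gives a probability vector $\rho$ with $\inf\rho\cdot\Phi\ge c'$. Since $\Phi$ is bounded below, mixing $\rho$ with a little of the uniform vector keeps the infimum above $c$, a contradiction. ∎

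The next lemma is Blackwell's strategy for an orthant, as in Hart and Mas-Colell (2000), with a weighted inner product.

**Lemma 2.9.** *Suppose that for each probability $\omega$ on $Y$ a given class contains a design with $\sup_{j,\gamma}\omega\cdot G<0$. Then a finite subclass has the same property. Let $K$ bound $|G_y|$ on that subclass, and let $c_y>0$, $\sum c_y\le1$.*

*There is a strategy that selects one of these designs before each play $t$, uses its $q$ and records $G_{yt}=G_y(j_t,\gamma_t)$, such that always*

$$\sum_{t\le n}G_{yt}\le K\sqrt{n/c_y}\qquad\text{for all $n$ and }y.$$

**Proof.** Each design serves an open set of $\omega$, so the first claim follows by compactness.

Put $T_y=\sum_{t\le n}G_{yt}$. For play $n+1$, select the first design that serves the $\omega$ proportional to $(c_y(T_y)_+)_y$, or any fixed design if this vector is 0. Since $(T+G)_+^2\le T_+^2+2T_+G+G^2$, the sum $\sum_yc_y(T_y)_+^2$ grows by at most $K^2$ in each play. ∎

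**Theorem 2.10.** *Let $F$ be continuous and convex on $\mathrm X$. For every $\mathfrak S$-strategy $g$ and every $n$,*

$$\sup_{p\in P^+}\mathbf E_{p,g}\,e^{nF(\bar X_n)}\ge e^{nV(F)}.\tag{2}$$

*There is an $\mathfrak S$-strategy $g$, not depending on $n$, for which*

$$\sup_f\mathbf E_{f,g}\,e^{nF(\bar X_n)}\le e^{nV(F)+o(n)}.\tag{3}$$

**Proof.** Lemmas 2.5 and 2.6 give (2). To prove (3), write $V=V(F)$ and fix $\alpha>0$. Choose finitely many affine $A_y\le F$ with $F\le\max_yA_y+\alpha$.

Fix a probability $\pi$ on $Y$. On the designs with $\pi\cdot G=0$, consider the convex functions

$$\Phi_{yi}=E_{iq}\,e^{A_y(X)-G_y}.$$

A strictly positive probability on the pairs $(y,i)$ has the form $\rho_yp^y_i$ with $p^y\in P^+$. Let $\mathbf s=(\pi_y,A_y,p^y)$, let $j$ minimize $H_j(\mathbf s)$, and let $q$ be the pure action $j$. Put

$$\bar w=\prod_{\pi_y>0}\Big(\frac{\rho_yw_{yj}}{\pi_y}\Big)^{\pi_y},\qquad G_y=\log\frac{\rho_yw_{yj}}{\pi_y\bar w}\quad\text{if }\pi_y>0,$$

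and let $G_y$ be a constant $T$ if $\pi_y=0$. Then $\pi\cdot G=0$, and as $T\to\infty$,

$$\sum_{y,i}\rho_yp_i^y\Phi_{yi}=\int\sum_y\rho_yw_{yj}e^{-G_y}d\bar\mu_j\ \to\ \int\bar w\,d\bar\mu_j\le H(\mathbf s)\le e^V .$$

Here we used $\prod(\rho_y/\pi_y)^{\pi_y}\le1$ and Lemma 2.5.

By Lemma 2.8, some design with $\pi\cdot G=0$ has all $\Phi_{yi}\le e^{V+\alpha}$. Subtracting $\alpha$ from each $G_y$ gives $\pi\cdot G=-\alpha$ and all $\Phi_{yi}\le e^{V+2\alpha}$.

Apply Lemma 2.9 to these designs with $c_y=1/|Y|$. Then always

$$e^{nF(\bar X_n)}\le e^{n\alpha+K\sqrt{n|Y|}}\sum_y\prod_{t\le n}e^{A_y(X_t)-G_{yt}}.$$

Each product has expectation at most $e^{n(V+2\alpha)}$, whatever $f$ is. Since $\alpha$ is arbitrary, there are strategies $g^{(m)}$ and numbers $\alpha_m\to0$ with

$$\sup_f\mathbf E_{f,g^{(m)}}e^{mF(\bar X_m)}\le e^{m(V+\alpha_m)}.$$

Divide time into blocks of lengths $1,2,3,\dots$ and start $g^{(m)}$ afresh on block $m$. The last bound holds conditionally on the earlier blocks. By convexity, $nF(\bar X_n)$ is at most the sum over blocks of the length times $F$ of the block average. The unfinished block has $O(\sqrt n)$ plays and $F$ is bounded. This proves (3). ∎

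**Corollary 2.11.** *Let $S$ be a nonempty closed convex set, $\delta(x)$ the distance of $x$ from $S$, and $\delta_n=\delta(\bar X_n)$. Let $\phi$ be convex and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. The following are equivalent.*

(i) *Some $g$ satisfies, for all $\varepsilon>0$,*
$$\limsup_N N^{-1}\log\sup_f\mathbf P_{f,g}\{\delta_n\ge\varepsilon\text{ for some }n\ge N\}\le-\phi(\varepsilon).$$

(ii) *Some $g$ satisfies $\limsup_nn^{-1}\log\mathbf P_{p,g}\{\delta_n\ge\varepsilon\}\le-\phi(\varepsilon)$ for each $\varepsilon>0$ and each $p\in P^+$.*

(iii) $V(\phi\circ\delta)\le0$.

**Proof.** Clearly (i) implies (ii). Assume (ii). Partition an interval containing the range of $\delta$ on $\mathrm X$ by points $0=\varepsilon_0<\varepsilon_1<\cdots$, between which $\phi$ increases by at most $\alpha$. Then

$$\mathbf E_{p,g}e^{n\phi(\delta_n)}\le\sum_me^{n\phi(\varepsilon_{m+1})}\mathbf P_{p,g}\{\delta_n\ge\varepsilon_m\}\le e^{n\alpha+o(n)}.$$

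A system involves only finitely many $p$. Hence Lemma 2.6 gives $H(\mathbf s)\le1$ whenever all $A_y\le\phi\circ\delta$, and Lemma 2.5 gives (iii).

Under (iii), Markov's inequality and (3) give $\sup_f\mathbf P_{f,g}\{\delta_n\ge\varepsilon\}\le e^{-n\phi(\varepsilon)+o(n)}$. If $\phi(\varepsilon)>0$, summing over $n\ge N$ gives (i). If $\phi(\varepsilon)=0$, there is nothing to prove. ∎

## 3. An Information Bound for the Compound Problem

**Remark 3.1.** Now let the loss $X$ be real. Let $L$ be the matrix of $l(i,j)=E_{ij}X$, with columns $L_j$. The Bayes risk is $\beta(p)=\min_ap\cdot L_a$, and $B(p)$ is the set of actions $a$ attaining it. With $\hat p_n$ the empirical distribution of $i_1,\dots,i_n$, put

$$\eta_n=(\bar X_n-\beta(\hat p_n))_+ .$$

Define $Z_a=X-l(i,a)$ for $a=1,\dots,J$, and let $Z_{at}$ be its value in play $t$. Then $n\eta_n=\max_a(\sum_{t\le n}Z_{at})_+$. We apply Section 2 to the game with loss $Z$ and signal $\gamma$.

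**Assumption 3.2.** The loss is real and bounded, and the following hold.

(a) For each $j$, the $I$ distributions of $\gamma$ under $\mu_{1j},\dots,\mu_{Ij}$ are linearly independent.

(b) For each $p\in P$, there is $p^+\in P^+$ with $B(p)\subset B(p^+)$.

**Remark 3.3.** Condition (a) is the one used to construct estimates in Van Ryzin (1966) and Fabian and Hannan (1997). It gives a bounded function $U$ of $(j,\gamma)$ with

$$E_{ij}U=e_i\quad\text{for all }i,j.$$

Indeed, multiply the vector of signal densities with respect to $\bar\mu_j$ by the inverse of their Gram matrix.

Condition (b) holds for 0–1 loss, and it holds for Lebesgue almost every $L$. To see the latter, suppose all submatrices of the matrices $(L_a-L_b)_{a\ne b}$ have full rank. Fix $p$ and $b\in B(p)$. The vectors $L_a-L_b$, $a\in B(p)\setminus\{b\}$, restricted to the support of $p$, are orthogonal to $p$. Full rank therefore makes them linearly independent. So some $x$, equal to 1 off that support, is orthogonal to all these $L_a-L_b$. For small $t>0$, a multiple of $p+tx$ serves as $p^+$.

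**Definition 3.4.** Let $p\in P^+$, let $\theta\in Q$ be concentrated on $B(p)$, and let $q$ belong to

$$Q(\theta)=\{q\in Q;\ Lq=L\theta\}.$$

Write $\|\cdot\|$ for the $L_2$ norm under $E_{pq}$. A square integrable function $T$ of $(j,\gamma)$ is *unbiased* for $Z_a$ if $E_{iq}T=E_{iq}Z_a$ for all $i$.

Let $R_i(j,\cdot)$ be the density of the signal under $(i,j)$ with respect to its distribution under $(p,j)$. Then $0\le R_i\le1/p_i$ and $E_{iq}T=E_{pq}(TR_i)$. Put $\tilde Z_a(j,\gamma)=E_{pj}(Z_a\mid\gamma)$. The information matrix $\mathcal I=(E_{pq}R_iR_{i'})$ is positive definite by (a). Set

$$\hat Z_a=\tilde Z_a+d_a\cdot R,\qquad d_a=\mathcal I^{-1}\big(E_{iq}(Z_a-\tilde Z_a)\big)_{i\le I}.$$

Then $\hat Z_a$ is unbiased for $Z_a$, and $\sum_id_{ai}=E_{pq}(\hat Z_a-\tilde Z_a)=0$. Further, put

$$h_a=\|Z_a-\hat Z_a\|,\qquad W=\theta\cdot\hat Z,\qquad v=\|W\|.$$

Since $Lq=L\theta$, we have $E_{iq}W=0$ for every $i$. Let $\sigma(p,\theta,q)$ be the least $\sigma$ such that

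$$\sigma\ge\max_{a\in B(p)}h_a\qquad\text{and}\qquad\sum_{a\in B(p)}\theta_a\sqrt{\sigma^2-h_a^2}\ge v.\tag{4}$$

The *information bound* is

$$\sigma_*=\sup_{p,\theta}\ \min_{q\in Q(\theta)}\sigma(p,\theta,q).\tag{5}$$

For fixed $p$, the functions $R$ and $\tilde Z$ do not depend on $q$, and $d_a$ is continuous in $q$. Thus $\hat Z$ is bounded uniformly in $q$. Also, for each $\sigma$, the pairs $(\theta,q)$ with $\sigma(p,\theta,q)\le\sigma$ form a compact set. In particular, the minimum in (5) exists.

Call $(q,G)$, with $G=(G_a)_{a\in B(p)}$, *balanced* if $q\in Q(\theta)$, each $G_a$ is unbiased for $Z_a$, and $\theta\cdot G=0$. The balanced designs are closed under mixing.

**Lemma 3.5.** *Under Assumption 3.2, every balanced $(q,G)$ has*

$$\max_{a\in B(p)}\|Z_a-G_a\|\ge\sigma(p,\theta,q).$$

*Conversely, if $\sigma>\sigma(p,\theta,q)$, then*

$$G_a=\hat Z_a-s_aW,\qquad s_a=\frac{\sqrt{\sigma^2-h_a^2}}{\sum_b\theta_b\sqrt{\sigma^2-h_b^2}},\tag{6}$$

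*gives a balanced design with $\|Z_a-G_a\|\le\sigma$ for all $a\in B(p)$.*

**Proof.** If $G_a$ is unbiased, then $\hat Z_a-G_a$ is orthogonal to each $R_i$. As a function of $(j,\gamma)$, it is also orthogonal to $Z_a-\tilde Z_a$. Hence

$$\|Z_a-G_a\|^2=h_a^2+\|\hat Z_a-G_a\|^2.\tag{7}$$

If $\theta\cdot G=0$, then $v\le\sum_a\theta_a\|\hat Z_a-G_a\|$, which gives the first assertion. The second follows from (7), since $\theta\cdot s=1$ and $s_av\le\sqrt{\sigma^2-h_a^2}$. ∎

The choice $q=\theta$, $G_a=U\cdot(L\theta-L_a)$ is balanced. Therefore $\sigma_*<\infty$.

**Lemma 3.6.** *Let Assumption 3.2 hold and let $\sigma,\varepsilon_0>0$. Suppose that some $g$ satisfies*

$$\limsup_nn^{-1}\log\mathbf P_{p,g}\{\eta_n\ge\varepsilon\}\le-\frac{\varepsilon^2}{2\sigma^2}\quad\text{for all }p\in P^+,\ 0<\varepsilon\le\varepsilon_0 .\tag{8}$$

*Then $\sigma\ge\sigma_*$.*

**Proof.** Let $\bar\eta>0$ bound all $\eta_n$. Partition $[0,\varepsilon_0]$ as in the proof of Corollary 2.11, and use $\eta_n\le\bar\eta$ on $\{\eta_n\ge\varepsilon_0\}$. This gives, for all $p\in P^+$,

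$$\limsup_nn^{-1}\log\mathbf E_{p,g}e^{n\lambda\eta_n}\le\frac{\sigma^2\lambda^2}2\qquad\text{if }0<\lambda\le\frac{\varepsilon_0^2}{2\sigma^2\bar\eta}.\tag{9}$$

Fix $p\in P^+$, a $\theta$ whose support is all of $B=B(p)$, and positive weights $\rho_a$, $a\in B$. Scale $\rho$ so that the numbers $\pi_a=\theta_a^2/\rho_a$ sum to 1, and put $u_a=\theta_a/\pi_a$. Then $\pi_au_a=\theta_a$ and $\pi_au_a^2=\rho_a$.

Let $x=(x_a)_{a\in B}$, where each $x_a\in R^I$ has coordinate sum 0. For small $t>0$, let $\mathbf s_t$ be the system with weights $\pi_a$, affine functions $z\mapsto tu_az_a$ and randomized actions $p+tx_a$. Lemma 2.6 and (9) give

$$H(\mathbf s_t)\le\exp\Big(\tfrac12t^2\sigma^2\sum_a\rho_a\Big).\tag{10}$$

We expand the left side. Introduce the random variables

$$\zeta_a=x_{ai}/p_i,\qquad T_a=E_{pj}(\zeta_a+u_aZ_a\mid\gamma)=x_a\cdot R+u_a\tilde Z_a.$$

Take the signal distribution under $(p,j)$ as the dominating measure. Then

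$$H_j(\mathbf s_t)=E_{pj}\prod_a\Big\{E_{pj}\big[(1+t\zeta_a)e^{tu_aZ_a}\mid\gamma\big]\Big\}^{\pi_a}.$$

All the variables are bounded, so Taylor's formula gives

$$H_j(\mathbf s_t)=1+t\,(p\cdot L_j-\beta(p))+\tfrac12t^2c_j(x)+O(t^3),$$

where

$$c_j(x)=E_{pj}\Big[\sum_a(2\theta_a\zeta_aZ_a+\rho_aZ_a^2)-\sum_a\pi_aT_a^2+\Big(\sum_a\pi_aT_a\Big)^2\Big].$$

The coefficient of $t$ is 0 for $j\in B$ and positive otherwise. Thus (10) implies $\min_{j\in B}c_j(x)\le\sigma^2\sum\rho_a$ for every $x$.

Each $c_j$ is concave, because its last two terms form minus a variance under $\pi$. By separation, there is one probability $q$ on $B$ with

$$\sum_jq_jc_j(x)\le\sigma^2\sum_a\rho_a\qquad\text{for all }x.\tag{11}$$

First take all $x_a$ equal to one vector $x_0$. The variance does not depend on $x_0$, so the left side of (11) is $2x_0\cdot L(q-\theta)$ plus a constant. It is bounded above, so $L(q-\theta)$ has equal coordinates. Both $q$ and $\theta$ are Bayes against $p$, so these coordinates vanish. Hence $q\in Q(\theta)$.

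Next take $x_a=u_ad_a$, with $d_a$ computed for this $q$. Then $T_a=u_a\hat Z_a$. By unbiasedness,

$$E_{pq}\zeta_aZ_a=\sum_ix_{ai}E_{iq}\hat Z_a=u_aE_{pq}\big[(\hat Z_a-\tilde Z_a)\hat Z_a\big]=u_aE_{pq}\big[(\hat Z_a-Z_a)\hat Z_a\big].$$

The left side of (11) therefore becomes $\sum\rho_ah_a^2+v^2$. By (7), this equals $\sum\rho_a\|Z_a-G_a\|^2$ for the balanced design $G_a=\hat Z_a-W/u_a$.

Since $\rho$ was arbitrary up to scale, Lemma 2.8 applies to the functions $E_{pq}(Z_a-G_a)^2$ on the balanced designs. Together with Lemma 3.5, it gives $\min_q\sigma(p,\theta,q)\le\sigma$. The compactness noted in Definition 3.4 extends this to $\theta$ with smaller support. ∎

Turning (6) into a strategy raises two difficulties. The efficient estimate depends on $p$, which $\mathfrak N$ may change at every play. Also, all small $\varepsilon$ must be handled at once. The next lemma deals with both.

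**Lemma 3.7.** *Let Assumption 3.2 hold and let $\sigma>\sigma_*$. There are $K,r>0$ with the following property. For every finite $Y\subset(0,r]\times\{1,\dots,J\}$ and every probability $\omega$ on $Y$, some design has $|G_y|\le K$, $\sup\omega\cdot G<0$ and*

$$E_{iq}\,e^{\lambda(Z_a-G_y)}\le e^{\sigma^2\lambda^2/2}\qquad\text{for all $i$ and all }y=(\lambda,a)\in Y.\tag{12}$$

**Proof.** Choose $\sigma_1>\sigma_*$ and $\alpha\in(0,1)$ with $\sigma_1^2/(1-\alpha)\le\sigma^2-3\alpha$. We take $r\le1$. The constants $C$ and $K_0$ below depend only on the game, $\sigma$, $\sigma_1$ and $\alpha$.

There are $\tau\in(0,1]$ and a finite set $P_0\subset P^+$ such that each $\bar p\in P$ has a $p\in P_0$ with

$$p\ge(1-\alpha)\bar p,\qquad B(p)\supset B_0=\{a;\ \bar p\cdot L_a\le\beta(\bar p)+\tau\}.\tag{13}$$

Indeed, for $p^0\in P$ take $p=(1-\alpha)p^0+\alpha p^+$, with $p^+$ given by (b) for $p^0$. Then $B(p)\supset B(p^0)$, and (13) holds for all $\bar p$ near $p^0$ and all small $\tau$. Finitely many such neighborhoods cover $P$.

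For a design and $y=(\lambda,a)$, put

$$\psi_y(i)=E_{iq}(Z_a-G_y)+\frac\lambda2\big[E_{iq}(Z_a-G_y)^2-\sigma^2+\alpha\big].$$

Let $\bar\lambda$ be the mean of $\lambda$ under $\omega$. We claim that, if $r$ is small, then for every family $p^y\in P$ some design with $\omega\cdot G=0$ and $|G_y|\le K_0$ satisfies

$$\Psi=\sum_{y,i}\omega_yp_i^y\psi_y(i)\le-\alpha\bar\lambda/2.\tag{14}$$

Let $\bar p$ minimize $\sum\omega_y|p^y-\bar p|$ over $R^I$, and let $\Delta$ be the minimum. We may take $\bar p\in P$. The subgradient condition at this median gives vectors $\chi_y$ with

$$|\chi_y|\le1,\qquad\sum_y\omega_y\chi_y=0,\qquad\chi_y\cdot(p^y-\bar p)=|p^y-\bar p|.$$

Take $p$ and $B_0$ from (13). Let $\theta^0$ be the distribution of $a$ under $\omega$, and let $m$ be its mass outside $B_0$. Write $\theta^0=(1-m)\theta+m\theta'$, where $\theta$ is a probability on $B_0$ and $m\theta'$ is the part outside $B_0$. We construct two designs and mix them.

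*The first design* is efficient when $\Delta$ and $m$ are small. Choose $q\in Q(\theta)$ with $\sigma(p,\theta,q)\le\sigma_*$. For $a\in B_0$, let $G_a^*$ be given by (6) with $\sigma_1$ in place of $\sigma$. For other $a$, let $G^*_a=0$. These functions are bounded by a constant $C$, because $P_0$ is finite and $s_a\le\sigma_1(\sigma_1^2-\sigma_*^2)^{-1/2}$.

Use the randomized action $q^0=(1-m)q+m\theta'$ and the functions

$$G_y=G_a^*+b_a\cdot U,\qquad b_{ai}=E_{iq^0}(Z_a-G_a^*).$$

We have $\theta^0\cdot G^*=0$ and $Lq^0=L\theta^0$. Hence $\sum_a\theta_a^0b_a=0$ and $\omega\cdot G=0$. Also $E_{iq^0}(Z_a-G_y)=0$ for all $i$.

If $a\in B_0$, then $|b_a|\le Cm$, and so

$$E_{p^yq^0}(Z_a-G_y)^2\le E_{\bar pq}(Z_a-G^*_a)^2+C(|p^y-\bar p|+m).$$

By (13) and Lemma 3.5, the first term on the right is at most $\sigma_1^2/(1-\alpha)$. If $a\notin B_0$, the second moment is at most $C$, and such $y$ have total weight $m$. Consequently this design has

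$$\Psi\le-\alpha\bar\lambda+Cr(\Delta+m).\tag{15}$$

*The second design* gains when $\Delta$ or $m$ is positive. Use a pure action $j\in B(\bar p)$ and

$$G_y=(1+c)\chi_y\cdot U,\qquad c=\max_{a,b}|L_a-L_b|.$$

Then $\omega\cdot G=0$, and

$$\sum_y\omega_yE_{p^yj}Z_a\le-\tau m+c\Delta,\qquad\sum_y\omega_yE_{p^yj}G_y=(1+c)\Delta .$$

Hence this design has

$$\Psi\le-\tau(\Delta+m)+C\bar\lambda.\tag{16}$$

Take a common $C$ in (15) and (16). Mix the designs, with weight $t=\alpha/(2C+2\alpha)$ on the second. By convexity, (14) holds if $r\le t\tau/C$.

Apply Lemma 2.8 to the functions $\sum_y\omega_y\psi_y(i_y)$, indexed by the families $(i_y)_{y\in Y}$. A probability on these families enters only through its marginals $p^y$. Thus (14) gives a design with $\omega\cdot G=0$, $|G_y|\le K_0$ and

$$\sum_y\omega_y\psi_y<0,\qquad\text{where }\psi_y=\max_i\psi_y(i).$$

Decrease $r$, if necessary, so that the Taylor remainder below is at most $\alpha\lambda^2/2$. This requires only the bound on $Z_a-G_y$. Then

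$$E_{iq}e^{\lambda(Z_a-G_y)}\le1+\lambda E_{iq}(Z_a-G_y)+\frac{\lambda^2}2\big[E_{iq}(Z_a-G_y)^2+\alpha\big]\le e^{\lambda\psi_y+\sigma^2\lambda^2/2}.$$

Since $|\psi_y|\le C$, the functions $G_y+\psi_y$ have all the required properties. ∎

**Theorem 3.8.** *Let Assumption 3.2 hold, and let $\sigma_*$ be given by* (5).

(i) *If $\sigma>\sigma_*$, there are an $\mathfrak S$-strategy $g$ and numbers $C,\varepsilon_0>0$ such that, for all $f$, all $N\ge1$ and all $0<\varepsilon\le\varepsilon_0$,*

$$\mathbf P_{f,g}\{\eta_n\ge\varepsilon\text{ for some }n\ge N\}\le C\exp\Big(-\frac{N\varepsilon^2}{2\sigma^2}\Big).\tag{17}$$

(ii) *If $0<\sigma<\sigma_*$, no $g$ and $\varepsilon_0>0$ satisfy even the weaker condition* (8).

**Proof.** Part (ii) is Lemma 3.6. For (i), choose $\sigma_*<\sigma_1<\sigma_2<\sigma$, and take $K$ and $r$ from Lemma 3.7 for $\sigma_1$. Choose a positive integer $s$ with $\kappa=2^{-1/(2s)}\ge\sigma_2^2/\sigma^2$. Let $\Lambda=\{r\kappa^m;\ m=0,1,\dots\}$.

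For $b=0,1,\dots$, let block $b$ consist of the plays $2^b\le t<2^{b+1}$, and put $r_b=r2^{-b/2}\in\Lambda$. On block $b$, start the strategy of Lemma 2.9 afresh, with the designs of Lemma 3.7 and with

$$Y=\{(\lambda,a);\ \lambda\in\Lambda,\ \lambda\ge r_b,\ 1\le a\le J\},\qquad c_{(\lambda,a)}=\frac{c\,r_b}{\lambda},\qquad c=\frac{1-\kappa}J .$$

These weights sum to at most 1. (Treating each scale according to its size follows the multi-scale idea of Bubeck, Devanur, Huang and Niazadeh (2019).)

Fix $\lambda\in\Lambda$ and $a$. For $t$ in block $b$, put $\lambda_t=\lambda\vee r_b$, and let $G_t$ be the value recorded for $y=(\lambda_t,a)$. By (12) and Jensen's inequality,

$$M_n=\exp\sum_{t\le n}\big[\lambda(Z_{at}-G_t)-\sigma_1^2\lambda\lambda_t/2\big]$$

is a supermartingale with $M_0=1$, whatever $f$ is.

Put $x_b=\lambda/r_b$. Over any initial segment of block $b$, Lemma 2.9 gives

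$$\sum\lambda G_t\le Krc^{-1/2}x_b(x_b\vee1)^{1/2}.$$

Over the same segment, $\sum\lambda(\lambda_t-\lambda)$ is at most $r^2x_b$ if $x_b<1$, and is 0 otherwise. The $x_b$ grow geometrically, and $x_b\le\lambda\sqrt n/r$ for the blocks begun by time $n$. Summing over blocks,

$$\begin{aligned}\lambda\sum_{t\le n}Z_{at}&\le\log M_n+\tfrac12\sigma_1^2\lambda^2n+C_1\big(1+(\lambda^2n)^{3/4}\big)\\&\le\log M_n+\tfrac12\sigma_2^2\lambda^2n+C_2,\end{aligned}$$

where $C_1$ and $C_2$ do not depend on $\lambda$, $n$ or $f$.

Let $\varepsilon\le\varepsilon_0=\sigma_2^2r$, and choose $\lambda\in\Lambda$ with $\kappa\varepsilon<\sigma_2^2\lambda\le\varepsilon$. If $\sum_{t\le n}Z_{at}\ge n\varepsilon$ for some $n\ge N$, then

$$\log M_n\ge n\lambda\varepsilon/2-C_2\ge N\varepsilon^2/(2\sigma^2)-C_2.$$

The maximal inequality for nonnegative supermartingales, summed over $a$, gives (17) with $C=Je^{C_2}$. ∎

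**Corollary 3.9.** *Let Assumption 3.2 hold, except that the loss need only have finite variances. For every $\sigma>\sigma_*$, there is a $g$ such that*

$$\sup_f\mathbf P_{f,g}\big\{\eta_n\ge\sigma\sqrt{2n^{-1}\log\log n}\ \text{ for some }n\ge N\big\}\to0\quad\text{as }N\to\infty .$$

**Proof.** For a bounded loss, use (17) with a constant between $\sigma_*$ and $\sigma$. Apply it on each interval $[c^m,c^{m+1}]$, with the threshold of the right endpoint. If $c>1$ is close to 1, the resulting bounds are summable in $m$.

In general, write $X=X'+X''$, where $X''$ is $X1_{\{|X|>T\}}$ centered under each $\mu_{ij}$. Take $T$ so large that all $E_{ij}(X'')^2\le\alpha^2$. The bounded loss $X'$ has the same matrix $L$. Definition 3.4 and Lemma 3.5 remain valid with square integrable estimates, so the triangle inequality shows that the information bound for $X'$ is at most $\sigma_*+\alpha$. The bounded case applies to $X'$; its proof is unaffected if $\mathfrak N$ also sees the past values of $X''$.

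For each $(i,j)$, the successive values of $X''$ in plays with these actions are the initial terms of an i.i.d. sequence, whatever $f$ is. By the Hartman–Wintner law of the iterated logarithm,

$$\Big|\sum_{t\le n}X''_t\Big|\le2IJ\alpha\sqrt{2n\log\log n}\quad\text{for all }n\ge N,$$

with probability tending to 1 uniformly in $f$. Take $\alpha$ small. ∎

**Remark 3.10. Estimates and geometry.** The number $h_a$ measures the error that no unbiased estimate can remove. The variable $W$ is the fluctuation that $\mathfrak S$ observes in the direction $\theta$. Formula (6) projects the efficient estimate onto Blackwell's hyperplane $\theta\cdot z=0$ along the direction $s$. Coordinates that are harder to estimate receive a smaller share of $W$. This is the counterpart of the tuned inner product of Fabian and Hannan (1997), but it varies with $p$ and $\theta$.

Suppose the signal reveals $i$. Then $\hat Z=\tilde Z$, and $Z_a-\hat Z_a$ does not depend on $a$. So (4) gives

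$$\sigma^2(p,\theta,q)=h_a^2+v^2=\|\theta\cdot Z\|^2=\sum_ip_i\operatorname{Var}_{iq}X .\tag{18}$$

Thus, once the actions are revealed, revealing the losses as well does not change $\sigma_*$.

**Remark 3.11. Scope.** Corollary 2.11 and Theorem 3.8 concern one strategy used for a range of $\varepsilon$. They do not determine the best exponent for a strategy built for a single $\varepsilon$. We do not claim that (17) holds at $\sigma=\sigma_*$, or that $\sigma_*$ is the best constant in Corollary 3.9.

## 4. Two Examples

### 4.1. The game

Let $I=J=2$, and let $l(i,j)$ be 1 if $i\ne j$ and 0 otherwise. Put $x=-1$ if $i=1$ and $x=1$ if $i=2$. The signal $\gamma=\pm1$ has mean $\rho x$, where $0<\rho\le1$. The loss is

$$X=l(i,j)+c(\gamma-\rho x)$$

for a constant $c$. Assumption 3.2 holds, and $Q(\theta)=\{\theta\}$.

If $p\ne(1/2,1/2)$, there is one Bayes action, and $\sigma^2(p,\theta,\theta)=c^2(1-\rho^2)$. Now let $p=(1/2,1/2)$ and $b=1_{\{j=1\}}-\theta_1$. With $k_1=-\theta_2-c\rho$ and $k_2=\theta_1-c\rho$,

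$$Z_a=bx+k_ax+c\gamma,\qquad\hat Z_a=b\rho\gamma+k_a\gamma/\rho+c\gamma,\qquad W=b\rho\gamma .$$

Writing $w=(1-\rho^2)/\rho^2$, we obtain

$$h_a^2=(1-\rho^2)\theta_1\theta_2+wk_a^2,\qquad v^2=\rho^2\theta_1\theta_2 .\tag{19}$$

### 4.2. A noisy binary sequence

The case $c=0$ is the prediction of an individual binary sequence observed through noise, as in Weissman and Merhav (2001). Here

$$\sigma_*^2=\frac{(1/4)\vee(1-\rho^2)}{\rho^2}.\tag{20}$$

The choice $\theta=(1/2,1/2)$ in (4) requires $\sigma^2\ge(1+w)/4$, and the choice $\theta=(0,1)$ requires $\sigma^2\ge w$. These are the two terms of (20).

Conversely, suppose both inequalities hold. Put $u=\theta_1\theta_2$ and $d=\sigma^2-w+w(1-\rho^2)u\ge0$. Then $\sigma^2-h_a^2=d+w\theta_a$. The function $t\mapsto t\sqrt{d+wt}$ is convex, so the sum in (4) is at least $\sqrt{d+w/2}$. The remaining inequality $d+w/2\ge\rho^2u$ is linear in $u$ and holds at $u=0$ and $u=1/4$. This proves (20).

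The least favorable $\theta$ changes at $\rho^2=3/4$, where $\sigma_*^2=1/3$. At that point, equal shares $s_1=s_2=1$ would give a largest mean square error of $3/8$. So the choice of direction in (6) matters even in this symmetric game.

### 4.3. The example of Fabian and Hannan

Their game is the case $\rho=.6$, $c=1/2$. Suppose first that only $\gamma$ is observed. By (19), $v\le.3$ and

$$h_1^2=.64\,\theta_1\theta_2+\tfrac{16}9(\theta_2+.3)^2,\qquad h_2^2=.64\,\theta_1\theta_2+\tfrac{16}9(\theta_1-.3)^2 .$$

Both are convex in $\theta_1$. Their largest value is $676/225$, attained by $h_1^2$ at $\theta_2=1$. An action with $\theta_a\ge1/2$ has $h_a^2\le1.3$. For $\sigma^2=676/225$, its term in (4) alone exceeds $.3$. Hence $\sigma_*^2=676/225$.

The other three cases follow from (18).

| Case | Information | $\sigma_*^2$ |
|---|---|---|
| 1 | signal $\gamma$ only | $676/225\approx3.004$ |
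| 2 | past actions | $.41$ |
| 3 | past actions and losses | $.41$ |
| 4 | past actions, nonrandom loss | $.25$ |

In this game, having to estimate the actions of $\mathfrak N$ divides the best exponent in (17) by about $7.33$.
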